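\documentclass[preprint]{elsarticle}
\usepackage[a4paper,scale=0.8]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\xc}{xc}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TSP}{\mathrm{TSP}}
\newcommand{\PM}{\mathrm{PM}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\begin{frontmatter}
\title{The $H$-free extension complexity of the TSP for arbitrary $H$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Avis and Tiwary proposed measuring the extension complexity of a polytope after a set $H$ of valid inequalities has been handed to a separation oracle. For the travelling salesman polytope they proved exponential lower bounds when $H$ consists of the subtour, $2$-matching or simple comb inequalities. We prove a dichotomy that holds for every $H$. Either the $H$-free extension complexity for $n$ cities is $2^{\Omega(n)}$, or $H$ and nonnegativity already yield a complete description of the polytope for $\lfloor n/6\rfloor$ cities. It follows that every poly-time separable $H$ obeys the exponential bound for infinitely many $n$ if and only if $P\neq NP$. Without any complexity assumption, the bound holds when $H$ consists of all valid inequalities with integer coefficients of size up to $n^{\gamma n^2}$, for some constant $\gamma>0$. This range is optimal apart from the value of $\gamma$.
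\end{abstract}

\begin{keyword}
Polytopes \sep extended formulations \sep travelling salesman problem \sep separation \sep lower bounds
\end{keyword}
\end{frontmatter}

\section{Introduction}

A lower bound on the size of linear programs is evidence that a problem is hard only if easy problems escape it. Extension complexity fails this test. The travelling salesman (TSP) polytope has no small extended formulation \cite{FMPTW}, but by a theorem of Rothvo{\ss} \cite{Rothvoss} neither does the perfect matching polytope.

For this reason Avis and Tiwary \cite{AT15} introduced a stronger model. A set $H$ of valid inequalities for a polytope $Q$ is left to an oracle, and only the remaining facets need an extended formulation. The least size of such a formulation is the \emph{$H$-free extension complexity} of $Q$. Matching becomes easy in this model. For the TSP they proved a bound of $2^{\Omega(n)}$ when $H$ is the set of subtour inequalities, and they asked whether it survives when further poly-time separable inequalities are added to $H$.

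The strongest answer we know of is in their later paper \cite{AT17}. It gives a bound of $2^{\Omega(n/t)}$ when $H$ avoids a class of uniform combs with teeth of size $t$, and hence $2^{\Omega(n)}$ for the $2$-matching and the simple comb inequalities. That argument needs the surviving facets to be combs. It does not apply once $H$ contains all comb inequalities, a class recently shown to be $NP$-hard to separate \cite{FD}. The recent exponential bounds for semidefinite and approximate formulations \cite{OpenAI,PP} concern formulations without an oracle.

Here we treat all sets $H$ at once. Fixing a path and contracting it to one city turns $H$ into a set of inequalities for a smaller TSP. Our main result, Theorem~\ref{thm:main} with Corollary~\ref{cor:main}, says that for an absolute constant $c>0$ and all large $n$:
\begin{quote}
If the $H$-free extension complexity of the $n$-city polytope is below $2^{cn}$, then the contracted inequalities, with the degree equations and nonnegativity, describe the polytope on $\lfloor n/6\rfloor$ cities completely.
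\end{quote}
So a small formulation can finish the job only if the oracle already solves the TSP by itself. There are two consequences.

\begin{description}
\item[Separable inequalities (Theorem~\ref{thm:pnp}):] If $P\ne NP$, then for \emph{every} poly-time separable $H$ the $H$-free extension complexity is at least $2^{cn}$ for infinitely many $n$. The hypothesis is also necessary.
\item[Bounded coefficients (Theorem~\ref{thm:coeff}):] Unconditionally, the bound $2^{cn}$ holds for all large $n$ when $H$ consists of all valid inequalities with integer coefficients of size up to $n^{\gamma n^2}$. This covers all comb, clique tree and domino-parity inequalities together. With coefficients up to $n^{n^2}$ no facet would be left.
\end{description}
The reduction applies equally to semidefinite formulations.

\section{Background}

An \emph{extended formulation} of a convex set $K$ is a system of linear equations and inequalities in variables $(x,y)$ whose solution set projects onto $K$. The least number of inequalities in such a system is $\xc(K)$. If the inequalities are replaced by one linear matrix inequality, the least order of the matrix is $\xc_{\rm psd}(K)$. Neither quantity grows when we take the preimage of $K$ under an affine map or impose equations. Imposing $t$ inequalities adds at most $t$.

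For a finite set $V$ with $|V|\ge3$, let $E(V)$ be the set of all edges on $V$. We write $\delta(U)$ for the set of edges with exactly one end in $U$, and $x(F)=\sum_{e\in F}x_e$. Tours are identified with their incidence vectors, and $\TSP(V)$ is their convex hull. Its affine hull is \cite{GP}
\[
D(V)=\{x\in\RR^{E(V)}: x(\delta(v))=2 \text{ for all } v\in V\}.
\]
For $V=[n]=\{1,\dots,n\}$ we write $\TSP_n$ and $D_n$. A \emph{cycle cover} is a spanning collection of disjoint cycles, where a doubled edge counts as a cycle and has value $2$.

Let $\PM_k$ be the perfect matching polytope of the complete graph on $[k]$, with $k$ even. We use the following known results.

\begin{description}
\item[(F1)] $\PM_k$ is defined by $\mu\ge0$, $\mu(\delta(i))=1$ for all $i$, and $\mu(\delta(U))\ge1$ for all odd sets $U$ \cite{Edmonds}.
\item[(F2)] $\xc(\PM_k)=2^{\Omega(k)}$ \cite{Rothvoss}.
\item[(F3)] Let $U\subset V$ with $|U|\ge 3$ odd, and let $F\subseteq\delta(U)$ be a matching that covers $U$. Then the comb inequality $x(E(U))+x(F)\le |U|+(|U|-1)/2$ defines a facet of $\TSP(V)$ \cite{GP}.
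\item[(F4)] The largest absolute value of an entry in the inverse of an invertible $r\times r$ 0/1 matrix is $r^{(1/2+o(1))r}$ \cite{AV}.
\end{description}

A polytope $\Sigma$ is a \emph{section} of a polytope $Q$ if there is an affine map $\sigma:\aff\Sigma\to\aff Q$ with $\sigma^{-1}(Q)=\Sigma$.

\section{$H$-free relaxations of polytopes}

Let $H$ be any set of valid inequalities for a polytope $Q$. Call a facet inequality of $Q$ \emph{redundant} if it holds at all points of $\aff Q$ that satisfy $H$. Inside $\aff Q$, let $P_H$ be the polyhedron defined by the redundant facet inequalities and $Q_H$ the one defined by the others. The $H$-free extension complexity of \cite{AT15} is $\xc(Q_H)$.

We bound a quantity that can only be smaller. An \emph{$H$-free relaxation} of $Q$ is a convex set $K$ with $Q\subseteq K\subseteq Q_H$, and $\xc_H(Q)$ is the least value of $\xc(K)$ over such sets. Thus $\xc_H(Q)\le\xc(Q_H)$, and enlarging $H$ cannot increase $\xc_H(Q)$. Every $H$-free relaxation satisfies $P_H\cap K=Q$.

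The next two lemmas let us force inequalities on $K$ without knowing the facets of $Q$. In both, $\Sigma$ is a polytope, $P\subseteq\aff\Sigma$ is a polyhedron, $K\subseteq\aff\Sigma$ is convex, and $P\cap K=\Sigma$.

\begin{lemma}\label{lem:split}
Every facet inequality of $\Sigma$ is valid for $P$ or valid for $K$.
\end{lemma}
\begin{proof}
Let $g\ge0$ be a facet inequality that is not valid for $P$, and let $z$ lie in the relative interior of the facet. An inequality that is valid for $P$, nonconstant on $\aff\Sigma$ and tight at $z$ would be tight on the whole facet. It would then be a positive multiple of $g\geq 0$, which is impossible. So $z$ is interior to $P$ relative to $\aff\Sigma$. If some $y\in K$ had $g(y)<0$, a short step from $z$ towards $y$ would give a point of $P\cap K$ outside $\Sigma$.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $C\subseteq\Sigma$ be a polytope of positive dimension, and let $L$ be the linear space parallel to $\aff C$. Let $F$ be a facet of $C$ whose inequality is violated by some point of $P\cap\aff C$. Then every inequality that is valid for $\Sigma$ and tight on $F$ is valid for $K\cap(\Sigma+L)$.
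\end{lemma}
\begin{proof}
By Farkas' lemma, such an inequality is, on $\aff\Sigma$, a nonnegative combination of facet inequalities of $\Sigma$ that are tight on $F$. Let $g\ge0$ be one of these. If $g$ vanishes on $C$, it is unchanged by translations in $L$, so $g\ge0$ on $\Sigma+L$. Otherwise its restriction to $\aff C$ is a positive multiple of the inequality of $F$. Then it is not valid for $P$, and by Lemma~\ref{lem:split} it is valid for $K$.
\end{proof}

\section{The travelling salesman problem}

For $3\le m<n$ define an affine map $\iota:D_m\to D_n$ by substituting the path $m,m+1,\dots,n$ for city $m$. Explicitly, $y=\iota(x)$ has
\[
y_{ij}=x_{ij}\quad(i<j<m),\qquad
y_{im}=y_{in}=\tfrac12x_{im}\quad(i<m),\qquad
y_{i,i+1}=1\quad(m\le i<n),
\]
and all other coordinates zero. A tour is sent to the average of two tours. Hence, if $a\cdot y\ge a_0$ is valid for $\TSP_n$, its \emph{contraction} $a\cdot\iota(x)\ge a_0$ is valid for $\TSP_m$. We call a set $H$ of valid inequalities for $\TSP_n$ \emph{complete for $m$ cities} if
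\[
\TSP_m=\{x\in D_m:\ x\ge0,\ \iota(x)\text{ satisfies }H\}.
\]

\subsection{Optional cities}

Let $V,W_1,\dots,W_h$ be disjoint nonempty sets, with $h\geq 1$, and let $W=\bigcup_jW_j$. Define $\Sigma(V;W_1,\dots,W_h)\subseteq\RR^{E(V\cup W)}$ to be the convex hull of all tours on the sets $V\cup\bigcup_{j\in J}W_j$, where $J\subseteq[h]$. So each \emph{group} $W_j$ is visited entirely or not at all. Fix a city $w\in W_j$ and put $s_j(x)=x(\delta(w))/2$. On tours, this linear function indicates whether $W_j$ is visited.

The rings in the next proof are a variant of the diamond gadget used in hardness proofs for Hamiltonian cycles \cite{PS}.

\begin{lemma}\label{lem:optional}
If $|V|\ge\max(3,h)$ and $n\ge|V|+h+4|W|$, then $\Sigma=\Sigma(V;W_1,\dots,W_h)$ is a section of $\TSP_n$ by a map $\sigma$ whose linear part has entries in $\frac14\mathbb Z\cap[-1,1]$. If $h=1$ and $V=[m]$, we may take $\sigma=\iota$ on $D(V)$.
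\end{lemma}
\begin{proof}
For each $j$ choose a different city of $V$ and replace it by two cities $p_j,q_j$, called its \emph{ports}. Each other city of $V$ is its own only port. Replace each $w\in W$ by a \emph{ring}: a cycle on at least four new cities, with two vertex-disjoint marked edges $w'w''$ and $w^-w^+$. The ports of $w$ are $w'$ and $w''$. Choose the ring lengths so that there are $n$ cities in all. If $W_j=\{w_1,\dots,w_l\}$, the \emph{chain edges} of $j$ are
\[
p_jw_1^-,\quad w_1^+w_2^-,\quad\dots,\quad w_{l-1}^+w_l^-,\quad w_l^+q_j .
\]
The vector $\sigma(x)$ has the following values, and is zero elsewhere:
\begin{itemize}
\item $1$ on the unmarked ring edges;
\item $s_j(x)$ on $p_jq_j$ and on $w^-w^+$ for $w\in W_j$;
\item $1-s_j(x)$ on the chain edges of $j$ and on $w'w''$ for $w\in W_j$;
\item for $u\ne v$, the value $x_{uv}$ divided equally among the edges from a port of $u$ to a port of $v$.
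\end{itemize}

Let $x$ be a vertex of $\Sigma$. The first three items join the ports of each visited city with two ports by a path. The rings of an unvisited group $W_j$ lie on the path from $p_j$ to $q_j$. Insert these paths into $x$ with independent uniformly random orientations. The result is a random tour on all $n$ cities with mean $\sigma(x)$. Hence $\sigma(\Sigma)\subseteq\TSP_n$.

Conversely, let $x\in\aff\Sigma$ and suppose that $\sigma(x)$ is a convex combination of tours with positive weights. Let $T$ be one of them. It uses every unmarked ring edge and no edge outside the list above. It cannot use both marked edges of a ring. As their values sum to $1$, it uses exactly one. If $T$ omits $w^-w^+$ it must use both chain edges at that ring, and otherwise it uses neither. So for each $j$, the tour uses either all chain edges of $j$ or none.

In the first case $T$ contains a path from $p_j$ to $q_j$ through all rings of $W_j$, and so it omits $p_jq_j$. The values of $p_jq_j$ and of a chain edge sum to $1$, so in the second case $T$ uses $p_jq_j$. In that case it also traverses each ring of $W_j$ from port to port. Contracting all these port-to-port paths turns $T$ into a vertex of $\Sigma$. Its coordinate $uv$ is the sum of $T$ over the edges between ports of $u$ and ports of $v$. Averaging over $T$ gives $x\in\Sigma$.

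For the last claim, split city $m$ and number the path from $p_1$ to $q_1$ through the rings as $m,\dots,n$.
\end{proof}

\subsection{The dichotomy}

Suppose that the contractions of $H$ miss a nontrivial facet of $\TSP_m$. We know almost nothing about this facet, but we will find a two-edge exchange that strictly increases its left side. We then attach a second TSP instance in which two subtours can be merged by making that exchange. Lemma~\ref{lem:transfer} forces an $H$-free relaxation to enforce every facet of the second instance that is violated by such a pair of subtours. These facets contain a copy of the matching problem. That last step uses the prism construction of \cite{AT17}, which goes back to Yannakakis \cite{Yannakakis}.

\begin{theorem}\label{thm:main}
Let $m\ge4$, let $k\ge4$ be even, and let $n\ge5m+8k$. Let $H$ be any set of valid inequalities for $\TSP_n$ that is not complete for $m$ cities. Then every $H$-free relaxation $K$ of $\TSP_n$ satisfies
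\[
\xc(K)\ge\xc(\PM_k)-\binom k2
\qquad\text{and}\qquad
\xc_{\rm psd}(K)\ge\xc_{\rm psd}(\PM_k)-\binom k2 .
\]
\end{theorem}
\begin{proof}
Let $V=[m]$. By assumption there is a point $x^*\in D(V)$ such that $x^*\ge0$, $\iota(x^*)$ satisfies $H$, and $x^*$ violates a facet inequality $f\cdot x\ge f_0$ of $\TSP(V)$. Let $F$ be this facet.

\medskip\noindent\emph{Step 1: an exchange.}
The symmetric matrix with entries $x^*_{ij}/2$ and zero diagonal is doubly stochastic. By Birkhoff's theorem, $x^*$ is therefore a convex combination of cycle covers. So some cycle cover violates $f\cdot x\ge f_0$. Take one with the fewest cycles. It is not a tour, so it has edges $aa'$ and $bb'$ in different cycles. Replacing them by $ab,a'b'$ or by $ab',a'b$ merges the two cycles, and the new cover satisfies the inequality. Thus
\begin{equation}\label{eq:exchange}
f_1:=f_{aa'}+f_{bb'}<\min\{f_{ab}+f_{a'b'},\ f_{ab'}+f_{a'b}\}.
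\end{equation}

\noindent\emph{Step 2: a second instance.}
Take new cities $N=\{t_1,\dots,t_k,t_1',\dots,t_k'\}$ and $z_1,\dots,z_m$. Put
\[
W=(N\setminus\{t_1,t_2\})\cup\{z_1,\dots,z_m\},\qquad \Sigma=\Sigma(V;W),\qquad s=s_1.
\]
Since $m+1+4|W|=5m+8k-7\le n$, Lemma~\ref{lem:optional} gives a map $\sigma$ extending $\iota$. The sets $P'=\sigma^{-1}(P_H)$ and $K'=\sigma^{-1}(K)$ satisfy $P'\cap K'=\Sigma$, and $x^*\in P'$. So Lemma~\ref{lem:transfer} applies to them with $C=\TSP(V)$ and the facet $F$. Here $L$ consists of the vectors supported on $E(V)$ whose degree at every city is zero.

Let $v_1,\dots,v_{m-4}$ be the cities of $V$ other than $a,a',b,b'$, and form the paths
\[
\Pi_1=(z_1,a,a',z_2,v_1,z_3,\dots,v_{m-4},z_{m-2}),\qquad
\Pi_2=(z_{m-1},b,b',z_m).
\]
Define an affine map $\lambda:D(N)\to D(V\cup W)$ by substituting $\Pi_1$ for $t_1$ and then $\Pi_2$ for $t_2$. As in the definition of $\iota$, path edges get value $1$, and each edge at a replaced city is divided equally between the two ends of its path. Then $\lambda$ sends each tour of $N$ to an average of tours of $V\cup W$.

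Let $\pi:\RR^{E(V\cup W)}\to\RR^{E(N)}$ be the linear map that deletes the interior cities of both paths and identifies the two ends of each, adding parallel edges and dropping loops. We have $\pi(\lambda(u))=u$.

Call a cycle cover of $N$ \emph{split} if it has exactly two cycles, one through $t_1$ and the other through $t_2$. Let $R\subseteq D(N)$ be the convex hull of the tours and the split covers of $N$, and let $K''=\lambda^{-1}(K')$. We claim that
\begin{equation}\label{eq:second}
R\cap K''=\TSP(N).
\end{equation}

\noindent\emph{Step 3: proof of the claim.}
The inclusion $\supseteq$ holds because $\lambda(\TSP(N))\subseteq\Sigma\subseteq K'$.

If $u$ is a split cover, $\lambda(u)$ is an average of covers of $V\cup W$ by two cycles, one containing $aa'$ and the other $bb'$. Replacing these two edges by $ab,a'b'$ turns each such cover into a tour. This replacement is a translation by a vector of $L$. Hence
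\begin{equation}\label{eq:repair}
\lambda(R)\subseteq\Sigma+L.
\end{equation}

Now let $g\cdot u\ge g_0$ be any valid inequality for $\TSP(N)$. Among the edges between $V$ and $W$, let $E_0$ be those on $\Pi_1$ or $\Pi_2$, and let $E_1$ be the rest. For $\varepsilon,\Lambda>0$ put
\begin{align*}
\psi(y)&=\sum_{e\in E_0}\bigl(s(y)-y_e\bigr)+y(E_1),\\
\phi(y)&=\Bigl[\,\sum_{e\in E(V)}f_ey_e-(1-s(y))f_0-s(y)f_1\Bigr]
+\varepsilon\bigl(g\cdot\pi(y)-s(y)g_0\bigr)+\Lambda\psi(y).
\end{align*}
On $\TSP(V)$ the functions $s$, $\pi$ and $\psi$ vanish, so $\phi(y)=f\cdot y-f_0$. This is nonnegative there and zero on $F$.

On a tour $T$ of $V\cup W$ we have $s(T)=1$, and $\psi(T)$ is a nonnegative integer. Suppose that $\psi(T)=0$. Then the edges of $T$ between $V$ and $W$ are exactly $E_0$, so the edges of $T$ inside $V$ form a perfect matching of $\{a,a',b,b'\}$. There are two cases.
\begin{itemize}
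\item The matching is $\{aa',bb'\}$. Then the square bracket is zero and $T$ contains both paths. So $\pi(T)$ is a tour of $N$, and $\phi(T)\ge0$.
\item The matching is one of the other two. Then the square bracket is positive by \eqref{eq:exchange}.
\end{itemize}
There are finitely many tours. We can therefore choose $\varepsilon$ so small that $\phi(T)\ge0$ whenever $\psi(T)=0$, and then $\Lambda$ so large that $\phi(T)\ge0$ whenever $\psi(T)\ge1$. Now $\phi\ge0$ is valid for $\Sigma$ and tight on $F$.

Let $u\in R\cap K''$. By \eqref{eq:repair} we have $\lambda(u)\in K'\cap(\Sigma+L)$. Both the square bracket and $\psi$ vanish at $\lambda(u)$, so Lemma~\ref{lem:transfer} gives
\[
0\le\phi(\lambda(u))=\varepsilon(g\cdot u-g_0).
\]
As the valid inequality was arbitrary, $u\in\TSP(N)$. This proves \eqref{eq:second}.

\medskip\noindent\emph{Step 4: perfect matchings.}
Let $U\subseteq[k]$ be an odd set with $1\in U$ and $|U|\ge3$. By (F3),
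\begin{equation}\label{eq:blossom}
\sum_{ij\in E(U)}u_{t_it_j}+\sum_{i\in U}u_{t_it_i'}\le|U|+\frac{|U|-1}2
\end{equation}
defines a facet of $\TSP(N)$. We build a split cover that violates it. One cycle is the doubled edge $t_1t_1'$. For the other, divide $U\setminus\{1\}$ into pairs $\{i,j\}$, and join the paths $(t_i',t_i,t_j,t_j')$ and all remaining cities into a single cycle. The left side of \eqref{eq:blossom} is then $2+\frac32(|U|-1)$, which exceeds the right side by $1$. By Lemma~\ref{lem:split} applied to \eqref{eq:second}, the inequality \eqref{eq:blossom} is valid for $K''$.

For $\mu\in\RR^{E([k])}$ with $\mu(\delta(i))=1$ for all $i$, define $u=\rho(\mu)\in D(N)$ by
\[
u_{t_it_i'}=1,\qquad u_{t_it_j}=\mu_{ij},\qquad u_{t_i't_j'}=\frac{1-\mu_{ij}}{k-2},\qquad u_{t_it_j'}=0\qquad(i\ne j).
\]
If $\mu$ is a perfect matching, take the paths $(t_i',t_i,t_j,t_j')$ for its edges $ij$, and join them in a uniformly random cyclic order with uniformly random orientations. This random tour has mean $\rho(\mu)$. Hence $\rho(\PM_k)\subseteq\TSP(N)\subseteq K''$.

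Conversely, let $\mu\ge0$ and $\rho(\mu)\in K''$. Then \eqref{eq:blossom} reads $\mu(E(U))\le(|U|-1)/2$, which is equivalent to $\mu(\delta(U))\ge1$. The latter also holds for $U=\{1\}$. Since $k$ is even, taking complements gives it for every odd set. By (F1), $\mu\in\PM_k$. We have shown that
\[
\PM_k=\{\mu:\ \mu\ge0,\ \ \mu(\delta(i))=1\text{ for all }i,\ \ \sigma(\lambda(\rho(\mu)))\in K\},
\]
and both bounds follow.
\end{proof}

\begin{corollary}\label{cor:main}
There are constants $c>0$ and $n_0$ such that for all $n\ge n_0$ and every set $H$ of valid inequalities for $\TSP_n$, either $H$ is complete for $\lfloor n/6\rfloor$ cities or $\xc_H(\TSP_n)\ge2^{cn}$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $m=\lfloor n/6\rfloor$ and $k=2\lfloor n/96\rfloor$, and use (F2).
\end{proof}

From now on $c$ denotes this constant. The exponent has the right order, since $\TSP_n$ is itself an $H$-free relaxation and has a dynamic programming formulation of size $2^{O(n)}$ \cite{FP}.

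A recent preprint \cite{OpenAI} shows that $\xc_{\rm psd}(\PM_k)=2^{\Omega(k)}$. With this in place of (F2), Corollary~\ref{cor:main} and the lower bounds below hold for semidefinite formulations too, with a different $c$. The linear statements do not depend on that preprint.

\section{Classes of inequalities}

To prove an exponential bound for a given $H$, it now suffices to show that $H$ is not complete. We do this in two settings.

\subsection{Poly-time separable inequalities}

Let $H_n$ be a set of valid inequalities for $\TSP_n$, for each $n$. The family $(H_n)$ is \emph{poly-time separable} if some polynomial time algorithm, given a rational $y\in D_n$, either correctly asserts that $y$ satisfies $H_n$ or returns a valid inequality for $\TSP_n$ that $y$ violates. The returned inequality need not belong to $H_n$.

\begin{theorem}\label{thm:pnp}
The following are equivalent.
\begin{description}
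\item[(a)] $P\ne NP$.
\item[(b)] For every poly-time separable family $(H_n)$ there are infinitely many $n$ with $\xc_{H_n}(\TSP_n)\ge2^{cn}$.
\end{description}
\end{theorem}
\begin{proof}
Suppose that (b) fails for $(H_n)$. By Corollary~\ref{cor:main}, $H_{6m}$ is complete for $m$ cities for all large $m$. We can then separate a rational point $x$ from $\TSP_m$ in polynomial time. First check the degree equations and nonnegativity. Then run the separation algorithm on $\iota(x)\in D_{6m}$. If it returns an inequality, its contraction is valid for $\TSP_m$ and violated by $x$. Otherwise $x\in\TSP_m$ by completeness. By the equivalence of separation and optimization \cite[Theorem 6.4.9]{GLS}, the TSP is solvable in polynomial time, so $P=NP$.

Conversely, if $P=NP$, the same equivalence shows that the family of all valid inequalities is poly-time separable. For this family $\xc_{H_n}(\TSP_n)=0$.
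\end{proof}

The algorithm in this proof never uses the extended formulation. This is why $P\ne NP$ is enough to exclude even formulations that are of super-polynomial size, have irrational coefficients, or cannot be constructed efficiently.

\subsection{Inequalities with bounded coefficients}

For an unconditional result we need a facet that lies outside all the usual classes. We obtain one from the size of its coefficients, by which we always mean those on the left side. The matrices in (F4) are known to give 0/1 polytopes with large facet coefficients \cite{AV,Ziegler}, and Boolean computations were encoded in faces of the TSP polytope in \cite{FMPTW}. The task here is to fit an ill-conditioned matrix of order $\Theta(m^2)$ into only $m$ cities.

\begin{lemma}\label{lem:coeff}
If $\TSP_m$ is defined inside $D_m$ by inequalities with integer coefficients of absolute value at most $\Delta$, then $\Delta\ge m^{\Omega(m^2)}$.
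\end{lemma}
\begin{proof}
Let $r$ be a large power of two. We construct a polytope with optional cities, on $O(r^2)$ cities in all, that needs coefficients of size $r^{\Omega(r^4)}$.

\medskip\noindent\emph{Step 1: a matrix whose columns are matchings.}
By (F4), after permuting rows and columns, there is an invertible $r\times r$ 0/1 matrix $A$ such that $\theta=(A^{-1})_{11}$ has $|\theta|\ge r^{r/3}$. Let $S=2r^3$. Write each $s\in\{0,\dots,S-1\}$ as $s=p+2(i+rj+r^2t)$ with $p\in\{0,1\}$ and $0\le i,j,t<r$. For $l\in[r]$ define the \emph{cell}
\[
e(s,l)=\bigl((pr+i)r+l,\ \ 2(pr+j)r+l+t\bigr)\in[2r^2]\times[4r^2].
\]
The cells are distinct: the first coordinate determines $p,i,l$, and the second then determines $j,t$.

For an index $v=(s,\kappa)$ with $\kappa\in[r]$, let $M_v$ consist of the cells $e(s,l)$ with $A_{l\kappa}=1$, together with $e(s+1,1)$ if $\kappa=1$ and $s<S-1$. Both coordinates of $e(s,l)$ increase with $l$. Cells with $p=0$ precede cells with $p=1$ in both coordinates, and $s$ and $s+1$ have different values of $p$. So $M_v$ is the order-preserving matching between two sets $X_v\subseteq[2r^2]$ and $Y_v\subseteq[4r^2]$, each of size at most $r+1$. By the rearrangement inequality it is the unique perfect matching between them that minimizes $\sum(x-y)^2$. Denote this minimum by $q_v$.

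Let $B$ be the square matrix whose rows are indexed by cells and whose column $v$ is the incidence vector of $M_v$. It is block triangular with diagonal blocks $A$, so it is invertible. Let $\xi$ be the vector for which $B\xi$ is the unit vector of the cell $e(0,1)$. Solving block by block gives $\xi_{(0,1)}=\theta$ and $\xi_{(s+1,1)}=-\theta\,\xi_{(s,1)}$. For $v^*=(S-1,1)$ we get
\begin{equation}\label{eq:big}
|\xi_{v^*}|=|\theta|^S\ge r^{2r^4/3}.
\end{equation}

\noindent\emph{Step 2: a circuit.}
Consider a Boolean circuit whose inputs are the binary digits of $s$ and $\kappa-1$, and two bits that encode signs $\epsilon,\eta\in\{\pm1\}$. Every input string represents a triple $(v,\epsilon,\eta)$. The outputs are the indicator vectors of
\[
X_v\times\{\epsilon\}\subseteq X:=[2r^2]\times\{\pm1\},\qquad
Y_v\times\{\eta\}\subseteq Y:=[4r^2]\times\{\pm1\},
\]
and the binary digits of $q_v$. We regard $X$ and $Y$ as disjoint.

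For this, $O(r^2)$ binary gates suffice. First decode $\kappa$, $t$, $(p,i)$ and $(p,j)$ into indicator vectors. Each of the $r$ entries of column $\kappa$ of $A$, and each of the $2r-1$ entries of its shift by $t$, then takes $O(r)$ gates. Placing these two vectors at the offsets given by $(p,i)$ and $(p,j)$ takes one gate per position. The extra cell is handled by a second copy of this circuit, run on $s+1$. The number $q_v$ takes $O(r\log^2r)$ gates. The signs are used only in a final conjunction for each element of $X$ and $Y$, so \emph{no gate depends on both signs}.

We may assume that all gates are NOR gates. Take a 0/1 variable for each input bit. For a gate whose inputs are the variables $\alpha,\beta$, take four new 0/1 variables with the equations
\[
u_{00}+u_{01}+\alpha=1,\qquad u_{00}+u_{10}+\beta=1,\qquad u_{00}+u_{01}+u_{10}+u_{11}=1.
\]
Their only 0/1 solution has $u_{\alpha\beta}=1$, and $u_{00}$ is the output of the gate. We obtain $d=O(r^2)$ equations whose 0/1 solutions correspond bijectively to the triples $(v,\epsilon,\eta)$. No variable depends on both signs.

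\medskip\noindent\emph{Step 3: tours.}
Let $V$ consist of the cities in the cyclic list
\[
h_1,h_1',\ \dots,\ h_d,h_d',\ g_0,g_1,\dots,g_{r+1}.
\]
We form one group of optional cities for each variable, and declare certain edges \emph{allowed}.
\begin{itemize}
\item Edges between consecutive cities of the list are allowed, except for the edges $h_ih_i'$.
\item For each variable in equation $i$, its group gets a city with allowed edges to $h_i$ and $h_i'$ only.
\item For each $u\in X\cup Y$, the group of the corresponding output variable gets two cities $u$ and $\hat u$. The edge $u\hat u$ and the edges from $\hat u$ to $g_0,\dots,g_{r+1}$ are allowed.
\item All edges between $X$ and $Y$ are allowed.
\end{itemize}
Let $\Sigma$ be the polytope with optional cities given by $V$ and these groups. It has $O(r^2)$ cities. Each gate contributes four groups and six cities of $V$, and there are $O(\log r)$ inputs. So the number of groups is at most $|V|$, as Lemma~\ref{lem:optional} requires.

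Consider the vertices $T$ of $\Sigma$ that use only allowed edges and that use $u\hat u$ whenever they visit $u\in X\cup Y$. They span a face, obtained by making valid inequalities $T_e\ge0$ and $T_{u\hat u}\le T(\delta(u))/2$ tight.

Such a tour visits at least one optional city of equation $i$, since $h_i$ has only one allowed neighbour in $V$. It cannot visit two, since they would close a $4$-cycle. So the visited groups are the true variables for some triple $(v,\epsilon,\eta)$. Each visited city of $X\cup Y$ has exactly one edge going to the other side. These edges form a perfect matching between $X_v\times\{\epsilon\}$ and $Y_v\times\{\eta\}$.

The sum of $(x-y)^2$ over this matching is at least $q_v$. Both quantities are linear functions of $T$, because the digits of $q_v$ are indicators of groups. Equality therefore defines a smaller face $\Phi$, at whose vertices the matching is a copy of $M_v$.

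For each triple choose a vertex $T(v,\epsilon,\eta)$ of $\Phi$ as follows. Go round the cyclic list. Between $h_i$ and $h_i'$ insert the city of the true variable of equation $i$. If $M_v$ has an $i$th cell $(x,y)$, insert the path $(\hat u,u,w,\hat w)$ between $g_{i-1}$ and $g_i$, where $u=(x,\epsilon)\in X$ and $w=(y,\eta)\in Y$.

\medskip\noindent\emph{Step 4: a large coefficient.}
Apart from the edges between $X$ and $Y$, each coordinate of $T(v,\epsilon,\eta)$ is independent of $\epsilon$ or independent of $\eta$. All such coordinates cancel in
\[
Z=\sum_{v,\epsilon,\eta}\epsilon\eta\,\xi_v\,T(v,\epsilon,\eta).
\]
On the edge from $(x,\epsilon)\in X$ to $(y,\eta)\in Y$, the value of $Z$ is $\epsilon\eta(B\xi)_{(x,y)}$ if $(x,y)$ is a cell, and zero otherwise. Thus $\|Z\|_1=4$.

Restrict a vertex of $\Phi$ to the edges from $(x,1)$ to $(y,1)$, where $(x,y)$ runs over the cells, and multiply by row $v^*$ of $B^{-1}$. The result is $1$ if the triple of the vertex is $(v^*,1,1)$, and $0$ otherwise. So some face of $\Sigma$ contains all the chosen tours except $T^*=T(v^*,1,1)$, and does not contain $T^*$.

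Any finite system defining $\Sigma$ inside $\aff\Sigma$ must therefore include an inequality $a\cdot x\ge a_0$ that is slack at $T^*$ and tight at all other chosen tours. If $a$ is integral, the slack is at least $1$. The multipliers $\epsilon\eta\,\xi_v$ sum to zero, so
\begin{equation}\label{eq:coef}
4\|a\|_\infty\ge|a\cdot Z|=|\xi_{v^*}|\,(a\cdot T^*-a_0)\ge|\xi_{v^*}|.
\end{equation}

Finally, for large $m$ choose $r=\Theta(\sqrt m)$ so that Lemma~\ref{lem:optional} makes $\Sigma$ a section of $\TSP_m$. The given description of $\TSP_m$ has finitely many left sides, so we may take it to be finite. Substituting $\sigma$ into it and multiplying by $4$ gives a description of $\Sigma$ with integer coefficients of absolute value at most $2m^2\Delta$. By \eqref{eq:big} and \eqref{eq:coef}, $8m^2\Delta\ge r^{2r^4/3}=m^{\Omega(m^2)}$.
\end{proof}

\begin{theorem}\label{thm:coeff}
There is a constant $\gamma>0$ such that the following holds for all large $n$. If $H$ is the set of all valid inequalities for $\TSP_n$ with integer coefficients of absolute value at most $n^{\gamma n^2}$, then $\xc_H(\TSP_n)\ge2^{cn}$.
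\end{theorem}
\begin{proof}
Let $m=\lfloor n/6\rfloor$. After multiplication by $2$, the contractions of $H$ have integer coefficients of absolute value at most $2n^{\gamma n^2}$. For small enough $\gamma$, Lemma~\ref{lem:coeff} shows that $H$ is not complete for $m$ cities. Now apply Corollary~\ref{cor:main}.
\end{proof}

The theorem fails for $\gamma=1$. Indeed, $\TSP_n$ projects bijectively onto a full-dimensional 0/1 polytope in $d\le\binom n2$ of its coordinates. By Cramer's rule, every facet then has an inequality with integer coefficients of absolute value at most $d!\le n^{n^2}$.

\begin{corollary}
For all large $n$ we have $\xc_H(\TSP_n)\ge2^{cn}$ when $H$ consists of all subtour, comb, clique tree and domino-parity inequalities, together with all inequalities of Chv\'atal rank at most $\gamma n^2/2$ over the subtour relaxation.
\end{corollary}
\begin{proof}
Subtour, comb and clique tree inequalities can be written with coefficients in $\{0,1,2\}$. Domino-parity inequalities have Chv\'atal rank at most two, by their derivation in \cite{Letchford}.

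The Chv\'atal closure of a polytope $\{x\in\RR^d:Ax\le b\}$ with integral data is obtained by adding cuts $\lambda Ax\le\lfloor\lambda b\rfloor$ in which $\lambda A$ is integral, $0\le\lambda<1$, and $\lambda$ has at most $d$ nonzero entries (see \cite[Chapter 23]{Schrijver}). So each round multiplies the largest coefficient by at most $d\le n^2$. The subtour relaxation has coefficients in $\{0,\pm1\}$. Hence every inequality in the statement is implied by those of Theorem~\ref{thm:coeff}.
\end{proof}

\section{Concluding remarks}

Avis and Tiwary suggested strengthening their TSP bound by admitting larger and larger separable classes into $H$. Theorem~\ref{thm:pnp} shows that, unless $P=NP$, no such class brings the complexity below $2^{cn}$ for all large $n$. Theorem~\ref{thm:coeff} gives the bound unconditionally for all classes whose coefficients have at most $\gamma n^2\log_2n$ bits, whether separable or not.

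We have not tried to optimize the fraction $1/6$. It would be interesting to know whether $\xc_H(\TSP_n)=2^{o(n)}$ forces $H$ to be complete for $n-o(n)$ cities. Lemmas~\ref{lem:split} and~\ref{lem:transfer} hold for all polytopes, and one may also ask for a similar dichotomy for the hard matching problems of \cite{AT15}, which we have not treated.

\end{document}
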